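# How far can the sequential naïve Bayes classifier be improved when a few pitch pair counts are sufficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential naïve Bayes (SNB) method classifies music by the pitch pairs whose transition probabilities depend on the genre. We show that this choice of features can be exponentially wasteful. We consider two genres that are stationary Markov chains on $M$ pitches. In our example, most pairs are class-dependent, yet two counts and the end notes determine the posterior. For long scores, SNB with any fixed penalty needs at least order $M^2$ training scores, while order $\log M$ suffice. More generally, suppose that $s$ commonly occurring counts are sufficient and separate the genres with bounded second moments. For a fixed error level and $2\le s\le M^{2-\gamma}$, where $\gamma>0$ is fixed, the minimax training size is of order $s\log M$. It is attained in polynomial time without any mixing, reversibility or eigenvalue condition. The main tool is an inequality of Foster type for arbitrary finite Markov chains.

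*Keywords and phrases:* Feature selection, Foster's theorem, Minimax lower bound, Music genre classification, Sequential naïve Bayes.

## 1. INTRODUCTION

A music score can be summarised by counting how often each pitch follows each other pitch. A piano gives nearly 8000 such counts, whereas a labelled collection may hold only a few hundred scores. Ren, Wang and Wang [14] model each genre as a Markov chain and reduce the dimension with a BIC-type criterion. Their fast algorithm examines one pitch pair at a time, and its target is the set of pairs with class-dependent transition probabilities.

That set can be much larger than classification requires. A melody leaves each pitch as often as it enters it, apart from its two ends. Hence a difference spread over many transitions may be recorded exactly by a few counts. This raises two questions. How many training scores can be saved by using those counts? Can they be exploited without searching over all subsets?

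Several lines of work are related. Sparse multinomial naïve Bayes [2] also limits the number of class-dependent probabilities. Markov chains can be tested or predicted without mixing assumptions [4, 7], but with sample sizes polynomial in the number of states. In general sparse classification, order $s\log d$ observations suffice when $s$ of $d$ features matter. The standard procedures, however, use exhaustive search or a restricted eigenvalue condition [1], and transition counts can be arbitrarily ill-conditioned.

The closest results are those of Kelner, Koehler, Meka and Rohatgi on Gaussian regression. They avoid condition numbers when the dependency graph has small treewidth [8], or when the covariance has few outlying eigenvalues [9]. They also introduce dictionaries in which every $s$-sparse predictor has small $\ell_1$ norm. For a general covariance their dictionary has size $O(d^{s-1/2})$. They ask for natural ill-conditioned families that admit dictionaries of polynomial size [9, Question 2.2].

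We answer the two questions above for two stationary genres, under the conditions of Section 2.2.

- Every linear combination of $s$ counts splits into combinations of two counts, at a cost of order $\sqrt s$ in a second-moment norm (Theorem 2.1). Thus Markov chains supply a family of the kind sought in [9].
- A convex program consequently needs only order $s\log M$ training scores (Theorem 2.2).
- SNB can need order $M^2$ long scores when $s=2$ (Theorem 3.1).
- Every classifier needs order $s\log(M^2/s)$ scores when $2\le s\le cM^2$ (Theorem 3.2).

Section 2 presents the model and the classifier. Section 3 gives the example and the lower bound, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

There are two equally likely genres $k=\pm1$, also written $\pm$. As in the simulations of [14], we use pitches only. Let $\mathcal X$ contain $M\ge2$ pitches. A score $X_0,\dots,X_T$ of genre $k$ is a stationary Markov chain with transition matrix $\Omega_k=(\omega_{xy,k})$ and marginal law $p_k$. We observe $n\ge2$ independent scores from each genre. The target of [14] is
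$$\mathcal C_0=\{(x,y):\omega_{xy,+}\ne\omega_{xy,-}\}.$$

Write $e_t=(X_{t-1},X_t)$, and let $N_e$ count the occurrences of the pair $e$ in a score. For a weight vector $\theta$ indexed by pairs, let $|\theta|_0$ be its number of nonzero entries. Call $\theta$ *elementary* if $|\theta|_0\le2$. Define
$$Z_t(\theta)=\sum_{j\le t}\theta(e_j),\qquad W(\theta)=\frac1T\sum_{t=1}^TZ_t(\theta)^2+\sum_{t=1}^T\theta(e_t)^2 .$$
The vector $\theta$ classifies by the sign of $Z_T(\theta)=\sum_e\theta(e)N_e$. Its scale and its hinge risk are
$$V_k(\theta)=\{E_kW(\theta)\}^{1/2},\qquad V(\theta)=\max_kV_k(\theta),\qquad R(\theta)=\frac12\sum_kE_k\{1-kZ_T(\theta)\}_+ .$$
We write Err for the probability of misclassifying a new score, given the training data. The letters $C,C_1,C_2$ denote absolute constants.

To interpret $V_k$, suppose that the chain is reversible and $\theta$ is symmetric. With $\bar\theta(x)=\sum_y\omega_{xy,k}\theta(x,y)$,
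$$E_kZ_{t+1}^2-E_kZ_t^2=E_k\theta(e_1)^2+2\langle\bar\theta,(I+\Omega_k+\dots+\Omega_k^{t-1})\bar\theta\rangle_{p_k}\ge E_k\theta(e_1)^2 .$$
In that case $V_k(\theta)^2\le2E_kZ_T(\theta)^2$.

### 2.2 Sufficient pitch pairs

Fix $0<\varepsilon<1/6$. Let $\mathcal G_\varepsilon(M,s)$ consist of the triples $(\Omega_+,\Omega_-,T)$ with positive transition probabilities for which some $\theta$ with $|\theta|_0\le s$ satisfies the following conditions.

**(A1)** For some $a>0$ and some function $h$ on $\mathcal X$,
$$\log(\omega_{xy,+}/\omega_{xy,-})=a\,\theta(x,y)+h(y)-h(x)\quad\text{for all }x,y.$$

**(A2)** $R(\theta)\le\varepsilon$ and $V(\theta)\le3$.

**(A3)** $P_k(N_e>0)\ge1/2$ for both genres whenever $\theta(e)\ne0$.

Under (A1), the posterior log odds equal
$$aZ_T(\theta)+h(X_T)-h(X_0)+\log\{p_+(X_0)/p_-(X_0)\}.$$
So $s$ counts and the two end notes are sufficient. The freedom to add $h(y)-h(x)$ is familiar from exponential families of Markov chains [11]. The sparsity of [14] is the case $h=0$. Condition (A2) says that the counts separate the genres, and (A3) says that they are not rare.

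### 2.3 Two counts at a time

The following theorem, proved in Appendix A, removes the need for a subset search.

**Theorem 2.1.** *For every stationary finite Markov chain, every $T$ and every $\theta$, there are elementary vectors $f_1,f_2,\dots$, finitely many and supported inside the support of $\theta$, such that*
$$\theta=\sum_jf_j,\qquad \sum_jV_k(f_j)\le C\sqrt{|\theta|_0}\;V_k(\theta).$$

Independent uniform pitches show that the statement is sharp in two ways.

- If $T=1$ and $\theta$ is the indicator of $s$ pairs, every decomposition costs at least $\sqrt{s/2}\,V_k(\theta)$.
- Single counts do not suffice. For $y\ne z$, the vector $1_{(x,y)}-1_{(x,z)}$ has scale $O(\sqrt T)$, while each of its two terms has scale of order $T$.

Taking a $V_k$-orthogonal basis of each coordinate plane gives a dictionary of at most $d^2$ vectors, where $d=M^2$. In the terminology of [9], it is an $(s,C\sqrt s)$-$\ell_1$-representation for the form $V_k^2$, for all $s$ simultaneously.

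### 2.4 A polynomial-time classifier

Put $\Lambda=\log(Mn)$, and let $A$ be a large absolute constant. Let $\widehat F$ contain the pairs that occur in at least $2A\Lambda$ training scores of each genre. Define $\widehat R$ and $\widehat V_k$ by replacing expectations with training averages. For $\theta$ supported on $\widehat F$, set
$$\widehat J_k(\theta)=\min\Big\{\sum_j\widehat V_k(f_j):\ \theta=\sum_jf_j,\ \text{each }f_j\text{ elementary and supported on }\widehat F\Big\}.$$
Let $\widehat\theta$ minimise, to within $1/n$,
$$\widehat R(\theta)+A\sqrt{\Lambda/n}\,\{\widehat J_+(\theta)+\widehat J_-(\theta)\}.\tag{2.1}$$

Each penalty is a latent group lasso penalty [12] with standardised groups [15]. The two genres may use different decompositions of the same $\theta$, which lets us apply Theorem 2.1 to each separately.

Terms with the same support can be merged, so (2.1) is a second-order cone program with $O(M^4+n)$ variables. Its value at zero is 1, and $\widehat V_k(f)^2\ge n^{-1}\sum_ef(e)^2$ on $\widehat F$. The variables may therefore be confined to a ball of polynomial radius, and $\widehat\theta$ is computable in time polynomial in $M,n,T$.

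**Theorem 2.2.** *Consider any two stationary genres and any $T$. For every $\theta$ supported on pairs with $\min_kP_k(N_e>0)\ge4A\Lambda/n$,*
$$E\,\mathrm{Err}(\widehat\theta)\le R(\theta)+C\big\{1+V(\theta)\sqrt{|\theta|_0}\big\}\sqrt{\frac{\log(Mn)}n}.$$
*In particular, $E\,\mathrm{Err}(\widehat\theta)\le2\varepsilon$ throughout $\mathcal G_\varepsilon(M,s)$ when $n\ge C\varepsilon^{-2}s\log(M/\varepsilon)$.*

The proof is in Appendix B. The first assertion does not use (A1), and the classifier does not need to know $s$.

## 3. LOWER BOUNDS

### 3.1 An example for the SNB classifier

Let $N^k_{xy}$ be the total training counts of genre $k$. Let $\widehat\omega_{xy,k}$ be the empirical transition probabilities and $\widehat\omega_{xy}$ their pooled version. For a penalty $\lambda$, select
$$\widehat{\mathcal C}=\Big\{(x,y):2\sum_kN^k_{xy}\log(\widehat\omega_{xy,k}/\widehat\omega_{xy})>\lambda\Big\}.$$
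The rule $\mathrm{SNB}_\lambda$ uses the sign of
$$\log\frac{\widehat p_+(X_0)}{\widehat p_-(X_0)}+\sum_{e\in\widehat{\mathcal C}}N_e\log\frac{\widehat\omega_{e,+}}{\widehat\omega_{e,-}},$$
where $\widehat p_k$ is the empirical law of the first pitch. Undefined terms may be handled by any fixed convention. The fast BIC rule of [14] has $\lambda=2\log(2n)$, and a negative $\lambda$ gives the full model.

We also treat a *refitted* rule, whose fitted rows sum to one. In each row it subtracts $\log(\sum_y\widehat\omega_{xy,+}/\sum_y\widehat\omega_{xy,-})$ from the selected weights, both sums running over the selected entries.

Our example is a melody that moves between neighbouring registers $\mathcal R_0,\dots,\mathcal R_m$. The first and last registers contain one pitch each, and the others contain $v$ pitches each. Thus $M=(m-1)v+2$.

Let $\kappa_0$ be the simple random walk on $\{0,\dots,m\}$ that holds with probability $1/2$ at each end. Put
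$$\kappa(i,j)=(1-\delta)\kappa_0(i,j)+\frac\delta{m+1}.$$
Let $g$ solve $g(0)=0$, $g(m)=m$ and $g(i)=\sum_j\kappa(i,j)g(j)$ for $0<i<m$. For $x\in\mathcal R_i$, $y\in\mathcal R_j$ and small $|\eta|$, define
$$\omega_{xy}(\eta)=\frac{\kappa(i,j)}{|\mathcal R_j|}\cdot\frac{1+\alpha\eta g(j)}{1+\alpha\eta g(i)}.\tag{3.1}$$
There are two exceptions: the probabilities of repeating the lowest and the highest pitch are chosen so that their rows sum to one. The other rows sum to one by the choice of $g$, as in a Doob transform. The genres are $\omega_{xy,\pm}=\omega_{xy}(\pm T^{-1/2})$.

**Theorem 3.1.** *There are $m,\delta,\alpha,c>0$, depending only on $\varepsilon$, such that the following hold whenever $M=(m-1)v+2\ge1/c$.*

*(a) For all large $T$, the example belongs to $\mathcal G_\varepsilon(M,2)$ and $|\mathcal C_0|\ge(1-\varepsilon)M^2$.*

*(b) For every fixed $n\le cM^2$ and every fixed $\lambda$, with or without refitting,*
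$$\liminf_{T\to\infty}E\,\mathrm{Err}(\mathrm{SNB}_\lambda)\ge1/2-\varepsilon .$$

The proof is in Appendix C. On the same example, (2.1) has error at most $2\varepsilon$ with order $\log M$ scores. The transition probabilities stay bounded away from zero as $T$ grows, as condition (C1) of [14] requires.

### 3.2 A bound for all classifiers

**Theorem 3.2.** *There is $c>0$, depending only on $\varepsilon$, with the following property. If $2\le s\le cM^2$ and $n\le c\,s\log(M^2/s)$, then every classifier has $E\,\mathrm{Err}\ge1/2-\varepsilon$ on some member of $\mathcal G_\varepsilon(M,s)$.*

The proof, in Appendix D, uses standard information inequalities. Now fix $\gamma>0$, let $M$ be large and let $2\le s\le M^{2-\gamma}$. By Theorems 2.2 and 3.2, the least $n$ that permits error $2\varepsilon$ throughout $\mathcal G_\varepsilon(M,s)$ is of order $s\log M$. In this range, unlimited computation improves on the worst-case training size of (2.1) by at most a factor depending on $\varepsilon$ and $\gamma$.

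## 4. CONCLUDING REMARKS

Replacing class-dependent transitions by sufficient counts can reduce the training size from order $M^2$ to order $\log M$. Under (A1)–(A3) and in the range above, working with two counts at a time attains the optimal order.

Several limitations remain. First, we have not optimised the dependence on $\varepsilon$ or tested the method on music data. Second, $\widehat\theta$ is a classifier, and we do not claim that it recovers a smallest sufficient set. Third, $V(\theta)$ can greatly exceed the root mean square of $Z_T(\theta)$, for instance when $\theta$ itself is close to a difference $h(y)-h(x)$. We do not know whether a polynomial-time method can replace $V$ by that root mean square for all chains.

## APPENDIX A. PROOF OF THEOREM 2.1

We first treat a Markov chain $\xi_1,\dots,\xi_\tau$ on a finite set that is killed in finite time almost surely, from every starting state. Its initial law is arbitrary. Put
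$$\Gamma(f)=E\Big[\Big\{\sum_{t\le\tau}f(\xi_t)\Big\}^2+\sum_{t\le\tau}f(\xi_t)^2\Big].$$

**Lemma A.1.** *If $\theta$ has support $S$ of size $s$, then $\theta=\sum_jf_j$ with elementary $f_j$ supported in $S$ and*
$$\sum_j\Gamma(f_j)^{1/2}\le4\{s\,\Gamma(\theta)\}^{1/2}.$$

For reversible networks, a bound of this kind follows from Foster's theorem [6] and the Cauchy–Schwarz inequality. Identities (A.2) and (A.3) below are versions of known hitting-time identities [16, 5], and the cycle weights are those of [13]. The new step is the choice of a root on each cycle, combined with a maximal inequality.

*Proof.* **Step 1 (A recurrent chain).** States that are never visited can be split off at no cost, so assume that $S$ has none. Observe the chain only while it is in $S$. This leaves $\Gamma$ unchanged for vectors supported in $S$.

Add a state $o$, which the observed chain enters when it is killed and from which it restarts. We obtain an irreducible transition matrix $P$ on $S\cup\{o\}$. Let $\mu$ be its invariant measure with $\mu_o=1$, so that $\mu_x$ is the expected number of visits to $x$ before killing. Put $Q_{xy}=\mu_xP_{xy}$.

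For $f$ on $S$, let $u_f(x)$ be the expected sum of $f$ along the chain started at $x$ until it reaches $o$. It is the unique solution of $u_f(o)=0$ and $(I-P)u_f=f$ on $S$. Since $Q$ has equal marginals,
$$\Gamma(f)=2E\sum_{t\le t'\le\tau}f(\xi_t)f(\xi_{t'})=2\sum_{x\in S}\mu_xf(x)u_f(x)=\sum_{x,y}Q_{xy}\{u_f(x)-u_f(y)\}^2.\tag{A.1}$$

Let $H(y,x)$ be the expected number of visits to $o$, starting from $y$ and counting time zero, strictly before hitting $x$. Thus $H(x,x)=H(y,o)=0$. Between successive visits to $x\in S$ there are on average $1/\mu_x$ visits to $o$. Hence
$$(I-P)H(\cdot,x)=1_o-1_x/\mu_x,\qquad\sum_{x,y}Q_{xy}H(y,x)=s.\tag{A.2}$$

Put $d_x=1_x/\mu_x$ for $x\in S$ and $d_o=0$. For $f=d_x-d_r$, (A.2) shows that $u_f$ differs by a constant from $z=H(\cdot,r)-H(\cdot,x)$. The last sum in (A.1) therefore equals
$$2\sum_y\mu_yz(y)\,(I-P)z(y)=2\{z(x)-z(r)\}.$$
That is,
$$\Gamma(d_x-d_r)=2\{H(x,r)+H(r,x)\}.\tag{A.3}$$

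**Step 2 (Cycles).** Let $D(B)$ be the determinant of $I-P$ with the rows and columns in $B$ removed, an empty determinant being 1. The cofactor formula for the invariant measure gives $\mu_x=D(\{x\})/D(\{o\})$. To each simple directed cycle $\gamma$ of length at least two, assign the weight
$$w_\gamma=\frac{D(\gamma)}{D(\{o\})}\prod_{(x,y)\in\gamma}P_{xy}.$$

Run the chain from $y\ne x$ until it hits $x$, and erase loops chronologically. By the last-exit decomposition [10], the result is $y=y_1,\dots,y_l,y_{l+1}=x$ with probability $\prod_{i\le l}G_iP_{y_iy_{i+1}}$. Here $G_i$ is the expected number of visits to $y_i$, starting there, before hitting $B_{i-1}=\{x,y_1,\dots,y_{i-1}\}$. Cramer's rule gives $G_i=D(B_i)/D(B_{i-1})$, and the product telescopes. Consequently, if $Q_{xy}>0$, the arc $(x,y)$ followed by the loop-erased path forms $\gamma$ with probability $w_\gamma/Q_{xy}$. In particular,
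$$\sum_{\gamma\ni(x,y)}w_\gamma=Q_{xy}.\tag{A.4}$$

For $x\in\gamma$, put $m_\gamma(x)=\max_{z\in\gamma}H(z,x)$. Along the chain started at $y$ and stopped at $x$, the function $H(\cdot,x)$ is a nonnegative supermartingale. Its maximum exceeds $t$ with probability at most $H(y,x)/t$. Integrating, the square root of the maximum has mean at most $2H(y,x)^{1/2}$. Erasing loops cannot increase the maximum, so
$$\sum_{\gamma\ni(x,y)}w_\gamma\,m_\gamma(x)^{1/2}\le2Q_{xy}H(y,x)^{1/2}.\tag{A.5}$$

**Step 3 (Roots).** Let $r_\gamma$ minimise $m_\gamma$ over $\gamma$. By (A.3), every $x\in\gamma$ satisfies
$$\Gamma(d_x-d_{r_\gamma})\le2\{m_\gamma(r_\gamma)+m_\gamma(x)\}\le4m_\gamma(x).$$
Write $u=u_\theta$. Its increments sum to zero around each cycle, so (A.4) gives
$$\theta=\sum_{x\ne y}Q_{xy}\{u(x)-u(y)\}d_x=\sum_\gamma\sum_{(x,y)\in\gamma}w_\gamma\{u(x)-u(y)\}(d_x-d_{r_\gamma}).$$
Every term on the right is elementary. By (A.5), the sum of their $\Gamma^{1/2}$ values is at most
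$$4\sum_{x\ne y}Q_{xy}|u(x)-u(y)|\,H(y,x)^{1/2}.$$
The Cauchy–Schwarz inequality, (A.1) and (A.2) bound this by $4\{s\,\Gamma(\theta)\}^{1/2}$. ∎

**Lemma A.2.** *For elementary $f$, put*
$$U=\max_{t\le\tau}\Big|\sum_{j\le t}f(\xi_j)\Big|+\Big\{\sum_{t\le\tau}f(\xi_t)^2\Big\}^{1/2}.$$
*Then $EU^2\le36\,\Gamma(f)$. If each point in the support of $f$ is visited with probability at least $\beta>0$, then $EU^j\le j!\,C^j\beta^{1-j/2}\Gamma(f)^{j/2}$ for all integers $j\ge2$.*

*Proof.* Assume $f\ne0$ and apply Step 1 to its support. Let $\zeta_0=o,\zeta_1,\dots,\zeta_{\nu+1}=o$ be one excursion, and put $u=u_f$. By (A.1), the sum of the squared increments of $u$ along the excursion has mean $\Gamma(f)$. Each visited state is joined to $o$ by at most two of these steps. Hence $E\max_iu(\zeta_i)^2\le2\Gamma(f)$.

The process $\sum_{j\le i}f(\zeta_j)+u(\zeta_{i+1})-u(\zeta_1)$, stopped at $i=\nu$, is a martingale with increments $u(\zeta_{i+1})-Pu(\zeta_i)$. Its second moment is at most $\Gamma(f)$. Doob's inequality now gives
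$$(EU^2)^{1/2}\le(2+2\sqrt2+1)\,\Gamma(f)^{1/2}\le6\,\Gamma(f)^{1/2}.$$

For higher moments we use the John–Nirenberg argument. As a function of a path, $U$ is subadditive under concatenation, and its value on a final segment is at most $2U$. The strong Markov property thus gives $\beta E_xU^2\le144\,\Gamma(f)$ for each $x$ in the support. Hence $P_x(U>b)\le1/2$, where $b=17\{\Gamma(f)/\beta\}^{1/2}$.

When the value of $U$ on an initial segment first exceeds a level $t\ge0$, the chain is in the support of $f$. Splitting the path just before that time gives $P(U>t+b)\le P(U>t)/2$. It follows that $P(U>ib)\le2^{1-i}EU^2/b^2$ for $i\ge1$. Therefore
$$EU^j\le b^{j-2}EU^2\Big\{1+\sum_{i\ge1}(i+1)^j2^{1-i}\Big\},$$
and the expression in braces is at most $C^jj!$. ∎

To prove Theorem 2.1, continue the stationary chain $e_1,e_2,\dots$ indefinitely. Kill it at an independent time $\tau$ with $P(\tau\ge t)=(1-1/T)^{t-1}$. Then $E\tau=T$, $E\tau^2\le2T^2$ and $P(\tau\ge T)\ge1/3$.

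Put $\sigma(t)=\{E_kZ_t(\theta)^2\}^{1/2}$. Stationarity gives $\sigma(t)\le\sigma(j)+\sigma(|t-j|)$. Averaging over $1\le j\le T$ yields $\sigma(t)\le3V_k(\theta)$ for $t\le T$. Hence $\sigma(t)\le3(1+t/T)V_k(\theta)$ for all $t$, and
$$\Gamma(\theta)\le46\,V_k(\theta)^2.\tag{A.6}$$

On the event $\{\tau\ge T\}$, both $W(f)$ and $Z_T(f)^2$ are at most $U^2$. So $V_k(f)^2\le108\,\Gamma(f)$ for elementary $f$. Together with Lemma A.1 and (A.6), this proves Theorem 2.1. ∎

The same comparison gives a further consequence of Lemma A.2 and (A.6). If $f$ is elementary and $P_k(N_e>0)\ge\beta$ on its support, then
$$E_k|Z_T(f)|^j+E_kW(f)^{j/2}\le j!\,C^j\beta^{1-j/2}V_k(f)^j,\qquad j\ge2.\tag{A.7}$$

## APPENDIX B. PROOF OF THEOREM 2.2

Put $\beta=A\Lambda/n$ with $A\ge1$. We may assume $\beta\le1$, since otherwise the bound is trivial. Let $F_1$ and $F_2$ contain the pairs for which $\min_kP_k(N_e>0)$ is at least $4\beta$ and at least $\beta$, respectively. Define $J_k$ as $\widehat J_k$ was defined, using $V_k$ and $F_2$.

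**Step 1 (The empirical penalty).** By Chernoff's bound, $F_1\subset\widehat F\subset F_2$ except with probability at most $2M^2\exp(-A\Lambda/3)$.

Fix a genre and a set of one or two pairs in $F_2$. Choose a $V_k$-orthonormal basis of the vectors supported there. In this basis, $W$ is a random positive semidefinite matrix $B$ with $EB=I$. By (A.7), $E(\operatorname{tr}B)^2\le C_1/\beta$. The truncation $B\,1\{\operatorname{tr}B\le2C_1/\beta\}$ therefore has mean at least $I/2$.

We use the matrix Chernoff bound [17]. For independent positive semidefinite $d\times d$ matrices of norm at most $L$, whose expected sum has least eigenvalue $\mu$, it states that the least eigenvalue of the sum exceeds $\mu/2$ except with probability at most $d\exp\{-\mu/(8L)\}$. Thus the training average of $B$ is at least $I/4$ except with probability at most $2\exp\{-A\Lambda/(32C_1)\}$.

There are at most $2M^4$ choices of genre and support. For large $A$, with probability at least $1-1/n$, we therefore have $F_1\subset\widehat F\subset F_2$ and
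$$J_k(\theta)\le2\widehat J_k(\theta)\quad\text{for both }k\text{ and all }\theta\text{ supported on }\widehat F.\tag{B.1}$$

**Step 2 (Uniform deviations).** Let $\sigma_1,\dots,\sigma_n$ be independent random signs, and let the superscript $(i)$ refer to the $i$th score of genre $k$. With $f$ ranging over the basis vectors of Step 1,
$$E\sup_{J_k(\theta)\le1}\Big|\sum_i\sigma_iZ_T^{(i)}(\theta)\Big|\le\sqrt2\,E\max_f\Big|\sum_i\sigma_iZ^{(i)}_T(f)\Big|\le C\Big(\sqrt{n\Lambda}+\frac\Lambda{\sqrt\beta}\Big)\le2C\sqrt{n\Lambda}.$$
The middle step is Bernstein's maximal inequality [3, Chapter 2], whose moment condition is (A.7).

The loss $\psi(z)=\min\{1,(1-z)_+\}$ is 1-Lipschitz and takes values in $[0,1]$. By symmetrisation, contraction and the bounded differences inequality [3], for each integer $r\ge1$,
$$\sup_{J_k(\theta)\le r}\Big[E_k\psi\{kZ_T(\theta)\}-\frac1n\sum_i\psi\{kZ_T^{(i)}(\theta)\}\Big]\le C_2\,r\sqrt{\Lambda/n}$$
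except with probability at most $\exp(-2r^2\Lambda)$. The constant $C_2$ does not depend on $A$. Summing over $r$ and $k$, with probability at least $1-1/n$ all $\theta$ supported on $F_2$ satisfy
$$\mathrm{Err}(\theta)\le\widehat R(\theta)+C_2\sqrt{\Lambda/n}\,\Big\{1+\frac12\sum_kJ_k(\theta)\Big\}.\tag{B.2}$$

**Step 3 (Comparison).** Take $A\ge C_2$ and fix $\theta$ supported on $F_1$. For each genre, let $\theta=\sum_jf_{j,k}$ be the nonrandom decomposition of Theorem 2.1. On the events of Steps 1 and 2, the definition of $\widehat\theta$ gives
$$\mathrm{Err}(\widehat\theta)\le\widehat R(\theta)+A\sqrt{\Lambda/n}\,\Big\{1+\sum_{k,j}\widehat V_k(f_{j,k})\Big\}+\frac1n .$$
The right side is nonnegative, $E\widehat V_k\le V_k$, and the exceptional events have probability at most $2/n$. Taking expectations and applying Theorem 2.1 proves the first assertion.

For the second, we may assume $s\le M^2$. The stated sample size, with a large enough constant, makes $s\Lambda/n$ an arbitrarily small multiple of $\varepsilon^2$. Then (A3) places the support of $\theta$ in $F_1$, and (A2) completes the proof. ∎

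## APPENDIX C. PROOF OF THEOREM 3.1

**Step 1 (Long scores).** We first record facts about any smooth curve $\omega_{xy}(\eta)$ of positive transition matrices, with genres $\omega_{xy}(\pm T^{-1/2})$. Here $M$ is fixed and $T\to\infty$.

Let $q_e$ be the stationary pair probabilities at $\eta=0$, and put $\langle f,f'\rangle=\sum_eq_ef(e)f'(e)$. Let $\mathcal H$ be the space of $f$ with $\sum_y\omega_{xy}(0)f(x,y)=0$ for every $x$. It contains
$$b=2\,\partial_\eta\log\omega(\eta)\big|_{\eta=0}.$$

The transition probabilities are bounded below, so correlations decay geometrically, uniformly in $T$. Hence the count of $e$ up to time $t\le T$ is $tq_e+O(\sqrt T)$ in $L^2$.

For $f\in\mathcal H$, the conditional mean of $f(e_t)$ given $X_{t-1}=x$ is
$$\frac{k}{2\sqrt T}\sum_y\omega_{xy}(0)f(x,y)b(x,y)+O(1/T).$$
It follows that, uniformly in $t\le T$,
$$T^{-1/2}Z_t(f)=L_t+\frac{kt}{2T}\langle f,b\rangle+o(1)\quad\text{in }L^2.\tag{C.1}$$
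Here $L$ is a martingale with increments $O(T^{-1/2})$ and predictable variation $(t/T)\|f\|^2+o(1)$. By the martingale central limit theorem, jointly in $f\in\mathcal H$ and conditionally on $X_0$,
$$T^{-1/2}Z_T(f)\Rightarrow\langle f,\,kb/2+G\rangle,\tag{C.2}$$
where $G$ is standard Gaussian in $\mathcal H$.

Now put $\Delta^2=8/\varepsilon$ and suppose that $\|b\|=\Delta$. Write $\ell=\log(\omega_+/\omega_-)$. Suppose also that, for a fixed set $S$ of pairs,
$$\ell(x,y)=\ell(x,y)1_S(x,y)+h(y)-h(x),\qquad h=O(T^{-1/2}).\tag{C.3}$$
We claim that the genres lie in $\mathcal G_\varepsilon(M,|S|)$ for large $T$.

Take $\theta=4\Delta^{-2}\ell1_S$. Condition (A1) is immediate, and (A3) follows from $N_e/T\to q_e>0$. Since $\ell$ is odd in $\eta$, we have $\ell=T^{-1/2}b+O(T^{-3/2})$. By (C.1) and (C.3), $kZ_t(\theta)$ has mean $2t/T+o(1)$ and variance $16t/(\Delta^2T)+o(1)$. Also $TE_k\theta(e_1)^2\le16/\Delta^2+o(1)$. Using $(1-z)_+\le(z-2)^2/4$, we obtain
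$$R(\theta)\le\varepsilon/2+o(1),\qquad V(\theta)^2\le4+32/\Delta^2+o(1).$$
This gives (A2) and proves the claim.

**Step 2 (Part (a)).** In (3.1), $b(x,y)=2\alpha\{g(j)-g(i)\}$ away from the two exceptional pairs. Its values on those pairs are determined by $b\in\mathcal H$. Choose $\alpha>0$ so that $\|b\|=\Delta$.

For $x\in\mathcal R_i$ with $2\le i\le m-2$, put $b^\circ(x,y)=\pm\Delta$ when $y\in\mathcal R_{i\pm1}$. Put $b^\circ=0$ elsewhere. As $\delta\to0$,
$$g(i)\to i,\qquad2\alpha\to\Delta,\qquad\|b-b^\circ\|^2\to4\Delta^2/(m+1).$$
None of these quantities depends on $v$. Fix $m$ large and then $\delta>0$ small so that $g$ is strictly increasing, $\|b-b^\circ\|\le\varepsilon$ and $1/(m-1)\le\varepsilon$.

Then (C.3) holds with $S$ equal to the two exceptional pairs and
$$h(x)=\log\frac{1+\alpha T^{-1/2}g(i)}{1-\alpha T^{-1/2}g(i)},\qquad x\in\mathcal R_i.$$
Every pair joining different registers is class-dependent. The remaining pairs number at most $Mv\le\varepsilon M^2$. This proves (a).

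**Step 3 (The limiting weights).** By (C.2) and the delta method,
$$\sqrt T\log(\widehat\omega_+/\widehat\omega_-)\Rightarrow Y=b+\sqrt{2/n}\,G.$$
With $N^k_x=\sum_yN^k_{xy}$, the selection statistic equals
$$2\sum_kN_x^k\big\{\widehat\omega_{xy,k}\log(\widehat\omega_{xy,k}/\widehat\omega_{xy})-\widehat\omega_{xy,k}+\widehat\omega_{xy}\big\}.$$
By Taylor expansion it converges jointly to $nq_{xy}Y(x,y)^2/2$. Ties with $\lambda$ have probability zero, so $\widehat{\mathcal C}$ converges jointly to $\mathcal C=\{e:nq_eY(e)^2/2>\lambda\}$.

Let $w_T$ be $\sqrt T$ times the vector of fitted weights. Without refitting, its limit is $w=Y1_{\mathcal C}$. With refitting, the $q$-weighted mean of the selected entries is subtracted from them in each row, and so $w\in\mathcal H$. By Skorokhod's theorem we may assume that these limits hold almost surely.

Put $\rho=|\langle w,b\rangle|/\|w\|$, with $\rho=0$ if $w=0$. We show that almost surely
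$$\liminf_T\mathrm{Err}\ge1/2-\rho/4.\tag{C.4}$$
The first-pitch term ranges over a finite set depending only on $n$, and the two laws of $X_0$ have the same limit. The rest of the decision statistic is
$$\sqrt T\langle w_T,1\rangle+\sum_ew_T(e)\frac{N_e-Tq_e}{\sqrt T}.$$
The first term depends only on the training data, and the second is bounded in probability.

*(Case 1: $w=0$.)* Outside a null event, either nothing is selected, or the rule is refitted and each row has at most one selected entry. So $w_T=0$ eventually, and the error tends to $1/2$.

*(Case 2: $\langle w,1\rangle\ne0$.)* The first term diverges. With probability tending to one, the decision is then determined by $X_0$ and the training data. The error again tends to $1/2$.

*(Case 3: $w\in\mathcal H\setminus\{0\}$.)* Given $X_0$, the second term converges to $N(k\langle w,b\rangle/2,\|w\|^2)$. The distribution functions converge uniformly. Whatever the offset, the error is therefore at least $\Phi(-\rho/2)-o(1)\ge1/2-\rho/4-o(1)$.

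These cases are exhaustive almost surely. Indeed, without refitting, $w\in\mathcal H$ if $\mathcal C$ is a union of complete rows. For any other fixed set $\mathcal C$, the variable $\langle Y,1_{\mathcal C}\rangle$ is a nondegenerate Gaussian. This proves (C.4).

**Step 4 (The size of $\rho$).** Fix $x\in\mathcal R_i$ with $2\le i\le m-2$. On $\mathcal R_{i-1}\cup\mathcal R_{i+1}$, the probability $q_{xy}$ has a common value
$$q^\circ\le\frac1{(m+1)v^2}\le\frac{m+1}{M^2}.$$
Restrict $w(x,\cdot)$ to these two registers and scale it to Euclidean length one, leaving a zero vector unchanged. Call the result $u_x$, and put
$$z_x=\sum_{y\in\mathcal R_{i+1}}u_x(y)-\sum_{y\in\mathcal R_{i-1}}u_x(y).$$
The Cauchy–Schwarz inequality gives
$$\rho\le\varepsilon+\Big(\Delta^2q^\circ\sum_xz_x^2\Big)^{1/2}.\tag{C.5}$$

Match the pitches of $\mathcal R_{i-1}$ with those of $\mathcal R_{i+1}$. The vector $u_x$ is a function of the row $Y(x,\cdot)$, and this function commutes with swaps of matched pitches.

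Let $b_x$ be row $x$ of $b$, extended by zero. Let $P^0$ be the law of $Y(x,\cdot)$ when its mean $b_x$ is replaced by its average over all such swaps. The Kullback–Leibler divergence of the true law from $P^0$ is at most $n\|b_x\|^2/4$.

The law $P^0$ is invariant under the swaps. Under it, $z_x$ is therefore a mixture of Rademacher sums whose squared coefficients total at most 2. Hence $E^0\exp(z_x^2/8)\le\sqrt2$. The entropy inequality $EF\le\mathrm{KL}+\log E^0\exp F$ now gives
$$Ez_x^2\le2n\|b_x\|^2+3.$$
Summing over $x$ in (C.5),
$$E\rho\le\varepsilon+\Big\{(m+1)\Delta^2\Big(\frac{2\Delta^2n}{M^2}+\frac3M\Big)\Big\}^{1/2}.$$
For small $c$, this is at most $2\varepsilon$ when $n\le cM^2$ and $M\ge1/c$. Fatou's lemma and (C.4) prove (b). ∎

## APPENDIX D. PROOF OF THEOREM 3.2

**Step 1 (The family).** Form $M\lfloor M/2\rfloor$ disjoint blocks, each consisting of two pairs in the same row. Mark the two pairs of each block $+1$ and $-1$. Put $r=\lfloor s/2\rfloor$ and $\nu=\lfloor M\lfloor M/2\rfloor/r\rfloor$, and take $r$ disjoint groups of $\nu$ blocks. For small $c$, the number $\nu$ is as large as we please, and
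$$r\log\nu\ge\tfrac16\,s\log(M^2/s).$$

Let $\xi$ select one block from each group, with uniform prior $\Pi$. Let $a_\xi$ equal the marks on the selected blocks and zero elsewhere. Define
$$\omega^\xi_{xy}(\eta)=\{1+\alpha\eta\,a_\xi(x,y)\}/M,\qquad\alpha^2=\Delta^2M^2/(8r),\qquad\Delta^2=8/\varepsilon,$$
with genres at $\eta=\pm T^{-1/2}$. Step 1 of Appendix C applies with $h=0$. So all these models lie in $\mathcal G_\varepsilon(M,s)$ for large $T$.

**Step 2 (Likelihood ratios).** Let $P_0$ be the law of independent uniform pitches. For a fixed genre $k$, let $L_\xi$ be the likelihood ratio of one score with respect to $P_0$. Suppose that $\xi$ and $\xi'$ share $J$ blocks.

For large $T$, the matrix $B_{xy}=M\omega^\xi_{xy,k}\omega^{\xi'}_{xy,k}$ has entries at most $4/M$. Its row sums $v_x$ are at least 1, and their average is $1+\Delta^2J/(4rT)$. Hence, entrywise,
$$Bv\le\{1+\Delta^2J/(rT)\}\,v.$$
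Iterate this bound $T$ times. Since $v_x\to1$ and the initial laws tend to the uniform law,
$$E_0L_\xi L_{\xi'}\le\{1+o(1)\}\exp(\Delta^2J/r),\tag{D.1}$$
uniformly in $\xi,\xi',k$. Taking $\xi=\xi'$ shows that, for large $T$, each score has divergence at most $\Delta^2+1$ from $P_0$. The mutual information between $\xi$ and the training data is therefore at most $2n(\Delta^2+1)$.

**Step 3 (One rule suits few models).** Fix a decision rule, possibly randomised. Let $\mathcal A$ be the set of $\xi$ on which its error is at most $(1-\varepsilon)/2$, and suppose that $\mathcal A$ is nonempty.

The two genres, each mixed uniformly over $\mathcal A$, are at total variation distance at least $\varepsilon$. One of the mixtures thus has $\chi^2$ divergence at least $\varepsilon^2$ from $P_0$.

Define $t\in(0,1)$ by $\exp(\Delta^2t)=1+\varepsilon^2/4$. For fixed $\xi$, a union bound gives $\Pi(J\ge tr)\le2^r\nu^{-tr}$. Averaging (D.1) over $\mathcal A\times\mathcal A$ gives, for large $T$,
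$$1+\frac{\varepsilon^2}2\le1+\frac{\varepsilon^2}4+\frac{\exp(\Delta^2)\,2^r\nu^{-tr}}{\Pi(\mathcal A)}.$$
So $\Pi(\mathcal A)\le\nu^{-tr/2}$ once $\nu$ exceeds a constant depending only on $\varepsilon$.

**Step 4 (Conclusion).** Now let $\mathcal A$ be the set associated with the trained rule. Fano's inequality gives
$$P(\xi\in\mathcal A)\le\frac{2n(\Delta^2+1)+\log2}{(tr/2)\log\nu}.$$
This is at most $\varepsilon$ when $n\le c\,s\log(M^2/s)$ and $c$ is small. The expected error averaged over $\xi$ is then at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. ∎
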